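# The Price of Personalizing Federated Learning with Sparse Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse personalized federated learning (SPFL) gives each client a binary mask over one global model. A client can take another client's update on a coordinate or ignore it, whereas dense personalization can weight that update by a real coefficient. We determine how much this restriction slows training, for least squares on wide random-feature models. At mask density $p$, static masks match every dense scheme defined by a client correlation matrix, using at most $\kappa(p)$ times as many rounds. The function $\kappa$ is explicit and does not depend on the number of clients or on their heterogeneity. It equals $\pi$ at 50% sparsity and reaches its minimum, about $2.4697$, at 73% sparsity. It is sharp at every density, even against adaptive mask search. In the neural tangent limit, masking the neurons of every layer of a deep network gives the same minimum. Against real gates that are also fitted to the sampled features, the sharp price is $(\frac12+o(1))\ln K$ for $K$ clients.

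**Index Terms:** Personalized federated learning, sparse training, multi-task kernels, Grothendieck inequality.

## 1 Introduction

Clients in federated learning often need different predictors and can afford to train only small models. FedSpa, proposed by Huang et al. [1], addresses both needs. The server stores one weight vector $w$, and client $k$ trains only the sub-model $m_k\odot w$ selected by its mask.

Two experiments in [1] motivate this work. First, giving clients different *random, frozen* masks already improves accuracy on heterogeneous data. Second, on strongly heterogeneous data, accuracy peaks at an intermediate sparsity, which the authors attribute to the size of the mask intersections. Both suggest that the pattern of overlaps is itself a means of personalization.

Overlaps are heavily constrained. They cannot be negative, and the distances between masks must be Hamming distances. Indeed, independent random masks can be slower than dense personalization by a factor proportional to the number of clients (Section 5). We therefore ask:

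*If the overlaps are designed as well as possible, how much slower is FedSpa than dense personalization, and which sparsity minimizes the loss?*

Our contributions are as follows.

- We compute the exact leading constant in the $T^{-1/2}$ rate of FedSpa with static masks on least squares, including local steps and partial participation (Theorem 1). This lets us compare actual round counts.
- We construct static masks whose slowdown relative to any given correlation scheme is at most $\kappa(p)$. We also give a guarantee at finite width and finite time (Theorem 2).
- We prove that $\kappa(p)$ is optimal at every density. Neither adaptive mask search nor depth improves the worst case (Theorems 3 and 4).
- For the stronger benchmark of feature-dependent real gates, we show that the sharp price is $(\frac12+o(1))\ln K$ (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the masks and the theorems, Section 5 gives closed-form comparisons, and Section 6 concludes. The proofs are in the appendix.

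## 2 Related Works

### 2.1 Personalized Federated Learning

Mask-based methods include LotteryFL [2], Sub-FedAvg [3], FedSpa [1] and DisPFL [4]. Convergence analyses such as [1], [5] bound a gradient norm for smooth nonconvex losses, with terms that measure the quality of the masks. They do not compare the best masks with other forms of personalization.

Another family of methods couples full models through a task-relation matrix [6]–[8]. Our benchmark is the online update of [7] with local steps.

### 2.2 Mask Overlaps and Gaussian Rounding

Newell et al. [9] search over multi-task masks through their overlap matrix, and observe that many such matrices are infeasible. Hiratani [10] analyzes random gating for two linear tasks and finds the gating level that maximizes transfer. Keeping the largest entries of a random projection is a known similarity hash [11].

The closest mathematical result is the positive semidefinite Grothendieck inequality [12], [13], which Khot and Naor [14] extended to general label sets. We borrow its Gaussian rounding and its extremal example of points spread over a sphere. With labels $\{0,1\}$, their inequality gives the matrix bound behind the value $\kappa(1/2)=\pi$.

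The maximizer $p_*$ below is Kelley's "27 percent" from test theory [15]. The logarithmic loss in approximating a vector by a multiple of an indicator is also classical; see [16].

### 2.3 Discussion on the Price of Masks

We go beyond these works in three respects. **(i)** We treat any number of clients with any similarity structure. To our knowledge, no constant-factor comparison between masks and dense personalization was known. **(ii)** We impose a sparsity budget on every client and find the sharp constant for each budget. Plain Gaussian thresholding is insufficient for this at low and high densities. **(iii)** Our lower bounds concern training trajectories, and cover masks that change in every round.

## 3 Problem Formulation

There are $K$ clients and a finite input set $\mathcal X$. Client $k$ observes $x\sim P_k$ and $y=f_k(x)+\xi$. Let $\Omega=\{(k,x):P_k(x)>0\}$, and regard $f$ as a nonzero vector in $\mathbb R^\Omega$. The inner product $\langle\cdot,\cdot\rangle_P$ averages over a uniform client $k$ and $x\sim P_k$.

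**Sparse PFL problem.** The global model has $d$ units. Unit $j$ has a frozen feature $\varphi_j:\mathcal X\to\mathbb R^b$ and a trainable weight $w_j\in\mathbb R^b$. The features are i.i.d., with kernel $H(x,x')=\mathbb E\langle\varphi_j(x),\varphi_j(x')\rangle$. The case $b=1$ gives unstructured masks, and $b>1$ gives block masks.

Every mask $m_k\in\{0,1\}^d$ has $s$ ones. The density is $p=s/d$, the sparsity is $1-p$, and the *overlap matrix* is $Q_{kl}=\langle m_k,m_l\rangle/s$. With squared loss, the SPFL problem of [1] becomes

$$\min_w R(w)=\|\langle w,z\rangle-f\|_P^2,\qquad z_k(x)=s^{-1/2}\big(m_{kj}\varphi_j(x)\big)_{j\le d}.$$

The factor $s^{-1/2}$ only rescales the weights and the learning rate.

In each round, FedSpa samples $S$ clients uniformly. Each starts from $w_t$ and takes $N$ steps

$$w\leftarrow w-\eta\big(\langle w,z_k(x)\rangle-y\big)z_k(x) \tag{1}$$

on fresh samples. The server then averages the updates.

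A *mask rule* is any procedure that fixes a round's masks before that round's clients and samples are drawn. It may know the targets, the features and the whole history. Let $R_t$ be the risk of $w_t$ under the masks of round $t$, and put

$$\bar R_T=\frac1T\sum_{t<T}\mathbb ER_t,\qquad \beta=\eta N.$$

**Dense PFL problem.** Let $\Sigma_{kl}=\langle u_k,u_l\rangle$ be a correlation matrix, with unit vectors $u_k$. Each client keeps a full model $\theta_k$ on the infinite-width features $H^{1/2}e_x$. Sampled clients compute local updates $U_k$, and the server sets

$$\theta_l\leftarrow\theta_l-\frac1S\sum_{k\text{ sampled}}\Sigma_{lk}U_k\qquad\text{for all }l.$$

The all-ones matrix gives FedAvg, the identity gives separate training, and block matrices give clustered training. This scheme is exactly the averaged iteration (1) with $z_k(x)=u_k\otimes H^{1/2}e_x$.

**Training cost.** If $\mathsf K$ is the Gram matrix of the vectors $z_k(x)$ on $\Omega$, define

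$$\Gamma(\mathsf K)=\min\{\|w\|^2:R(w)=0\}=\sup_{\alpha\in\mathbb R^\Omega}\big(2\alpha^\top f-\alpha^\top\mathsf K\alpha\big). \tag{2}$$

The value is $\infty$ if no exact fit exists. Write $\Gamma_\Sigma=\Gamma(\Sigma\otimes H)$, with matrices restricted to $\Omega$. Theorem 1 shows that $\Gamma$ determines the training time.

## 4 GSM: Gaussian Static Masks for SPFL

### 4.1 Mask Construction

Let $G$ be standard normal, and define $t_q$ by $\Pr(G>t_q)=q$. Put

$$\mathcal I(q)=\mathbb E[G\mathbf 1_{G>t_q}]=\frac{e^{-t_q^2/2}}{\sqrt{2\pi}}.$$

The function $\mathcal I(q)^2/q$ has a unique maximizer $p_*\approx0.2703$. Set $\kappa_*=p_*/\mathcal I(p_*)^2\approx2.4697$ and

$$\kappa(p)=\begin{cases}\kappa_*, & 0<p\le p_*,\\ p/\mathcal I(p)^2, & p_*\le p\le1-p_*,\\ \kappa_*\,p/(1-p), & 1-p_*\le p<1.\end{cases} \tag{3}$$

> **Algorithm 1: GSM for FedSpa**
>
> **Input:** unit vectors $u_1,\dots,u_K$ and integers $0<s<d$.
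>
> 1. Set $d'=\min\{d,\lceil\min(s,d-s)/p_*\rceil\}$.
> 2. If $s\le d/2$, turn the last $d-d'$ units off for every client and set $s'=s$. Otherwise turn them on for every client and set $s'=s-(d-d')$.
> 3. Draw independent standard Gaussian vectors $h_1,\dots,h_{d'}$, common to all clients.
> 4. Among the first $d'$ units, client $k$ activates the $s'$ with the largest scores $\langle h_j,u_k\rangle$.

The masks never change. GSM uses the same side information as the dense scheme it replaces, and does not look at the features.

### 4.2 Theoretical Analysis

**Assumption 1** (Noise). The noise variables are independent of each other and of the inputs, with mean zero and variance $\sigma^2$.

**Assumption 2** (Features). We have $\|\varphi_j(x)\|=1$ for all $j,x$, and $H\succ0$.

**Assumption 3** (Initialization). Training starts from $w_0=0$.

No bound on heterogeneity is assumed.

**Theorem 1** (Exact rate). *Fix unit vectors $z_k(x)$ with cost $\Gamma<\infty$, and fix $N$ and $S$.*

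*(a) If $\sigma=0$, then $2\beta\sum_{t\ge0}\mathbb ER_t\to\Gamma$ as $\eta\to0$.*

*(b) If $\sigma>0$, then $\sqrt T\,\inf_{\eta>0}\bar R_T\to\sigma\sqrt{\Gamma/(NS)}$ as $T\to\infty$.*

*Remark.* With the best constant learning rate, reaching $\bar R_T\le\varepsilon$ takes $(1+o(1))\sigma^2\Gamma/(NS\varepsilon^2)$ rounds. A ratio of costs is therefore an asymptotic ratio of rounds, and also of samples.

**Theorem 2** (Upper bound). *Let $\Sigma$ be any correlation matrix with $\Gamma_\Sigma<\infty$, and use GSM.*

*(a) As $d\to\infty$ with $s/d\to p\in(0,1)$,*

$$\Gamma(\mathsf K)\le(\kappa(p)+o_P(1))\,\Gamma_\Sigma.$$

*(b) For all $0<s<d$, all $T$ and all $\beta\le1$, with the expectation also taken over features and masks,*

$$\sqrt{\bar R_T}\le(1+3\beta)\left[\sqrt{\frac{\kappa_{s,d}\Gamma_\Sigma}{2\eta NT}+\frac{\eta\sigma^2}{2S}}+\sqrt{\frac{\kappa_{s,d}\Gamma_\Sigma}{s}}\right].$$

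*Here $\kappa_{s,d}\le\kappa(s/d)\big(1+C\min(s,d-s)^{-1/2}\big)$ for an absolute constant $C$.*

*Remark.* The bound depends on $K$ and $\mathcal X$ only through the dense cost $\Gamma_\Sigma$. The last term is the price of finite width.

The adaptive lower bounds use the factor

$$c_\beta=2(1-\beta)^2\int_0^1\frac{1-\sqrt y}{2\sqrt y+3\beta}\,dy\qquad(0<\beta<1),$$

which tends to $1$ as $\beta\to0$.

**Theorem 3** (Matching lower bound). *For each $\delta\in(0,1)$ there are $n$, $K$ and a correlation matrix $\Sigma$ with the following property. Let every $P_k$ be uniform on $n$ inputs. For every feature distribution there are targets with $\Gamma_\Sigma<\infty$ such that:*

*(a) Any masks chosen independently of the features, with $d\to\infty$ and $s/d\to p\in(0,1)$, satisfy*

$$\Gamma(\mathsf K)\ge(1-\delta)\kappa(p)\Gamma_\Sigma-o_P(1).$$

*(b) For the block features $\varphi_j(x)=e_x$ and $\sigma=0$, every mask rule, at every $0<s<d$, satisfies*

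$$2\beta\sum_{t\ge0}\mathbb ER_t\ge c_\beta(1-\delta)\kappa(s/d)\,\Gamma_\Sigma.$$

*Remark.* By Theorems 1–3, the worst-case price of masks is exactly $\kappa(p)$. Part (b) needs Assumption 3, because an informed mask rule could fit the targets from a large random initialization without any training.

Next consider a fully connected network with $L$ hidden layers, no biases, and unit-norm inputs. Its activation $\varsigma$ is Lipschitz and nonconstant, with $\mathbb E\varsigma(G)^2=1$. Client $k$ multiplies hidden layer $\ell$ by $m_k^\ell/\sqrt{p_\ell}$. These neuron masks are independent of the initialization and have limiting overlap matrix $Q^\ell$.

Let $\hat\varsigma(\rho)=\mathbb E\varsigma(G)\varsigma(G')$ for standard normals with correlation $\rho$. Inserting the masks into the neural tangent recursion [18] gives, at the pair $(k,x),(l,x')$,

$$C^1=\Theta^1=\langle x,x'\rangle,\qquad C^{\ell+1}=Q^\ell_{kl}\hat\varsigma(C^\ell),\qquad \Theta^{\ell+1}=C^{\ell+1}+Q^\ell_{kl}\hat\varsigma'(C^\ell)\Theta^\ell. \tag{4}$$

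For the next theorem, define $\mathsf K$ as $\Theta^{L+1}$ scaled to unit diagonal, and let $H$ be the corresponding unmasked kernel.

**Theorem 4** (Depth does not help). *Applying GSM to the last hidden layer alone, at any density $p\le p_*$, gives $\Gamma(\mathsf K)\le\kappa_*\Gamma_\Sigma$. Conversely, for each $\delta\in(0,1)$ there are inputs, targets and $\Sigma$ such that*

$$\Gamma(\mathsf K)\ge(1-\delta)\kappa_*\Gamma_\Sigma,\qquad\Gamma_\Sigma<\infty,$$

*for every depth, every activation, and all neuron masks of any densities.*

Finally, we return to the random-feature model and strengthen the benchmark. *Real gates* use $z_k(x)=(g_{kj}\varphi_j(x))_j$, where $\sum_jg_{kj}^2=1$. Suppose the feature distribution has finite support.

Let $\Gamma_{\rm real}$ be the infimum of (2) over all finite lists of these features, with repetition, and all real gates. Define $\Gamma_{\rm bin}$ in the same way using masks of any common size. A sufficiently wide random model contains any given list with high probability, so both quantities describe choices made after seeing the features.

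**Theorem 5** (Feature-dependent gates). *Let $K\ge2$. Every instance satisfies*

$$\Gamma_{\rm bin}\le\Big(1+\frac2{\ln K}\Big)\ln\big(1+\sqrt K\ln K\big)\,\Gamma_{\rm real}=\big(\tfrac12+o(1)\big)(\ln K)\,\Gamma_{\rm real}.$$

*Some instance with $b=1$ and $\Gamma_{\rm real}<\infty$ satisfies $\Gamma_{\rm bin}\ge\frac12(\ln K)\Gamma_{\rm real}$. On this instance, with $\sigma=0$, every mask rule at every width and density satisfies*

$$2\beta\sum_{t\ge0}\mathbb ER_t\ge\tfrac12c_\beta(\ln K)\,\Gamma_{\rm real}.$$

*Remark.* The last bound applies in particular to the unstructured prune-and-regrow rule of [1].

## 5 Closed-Form Comparisons

All values in this section follow from the formulas above. We report no experiments.

**Impact of sparsity.** At the five sparsities tested in [1], formula (3) gives:

| Sparsity $1-p$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| Tuned learning rate: $\kappa(p)$ | 9.88 | 4.02 | 3.14 | 2.68 | 2.47 |
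| Common unscaled learning rate: $\kappa(p)/p$ | 12.35 | 6.70 | 6.28 | 6.70 | 12.35 |

The last row concerns noiseless cumulative error when the full model's small learning rate is reused without rescaling. The effective step then shrinks by the factor $p$, and the best worst-case sparsity is exactly $1/2$. This is close to the range 0.4–0.5 reported in [1], although our theorems do not cover those experiments.

**GSM vs. random static masks.** Let half the clients have target $f_0$ and half have target $-f_0$, with full input support. The corresponding rank-one sign matrix $\Sigma$ has cost $f_0^\top H^{-1}f_0$.

A common mask cannot fit these targets. Independent random masks have limiting overlap $(1-p)\mathrm{Id}+p\mathbf 1\mathbf 1^\top$, so by (2) their slowdown tends to $K/(1-p)$. For 100 clients at 50% sparsity, this is $200$. The slowdown of GSM is at most $\pi$.

## 6 Conclusions

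For wide least-squares models, masks reproduce correlation-based personalization at the sharp price $\kappa(p)$. They reproduce feature-dependent gating at the sharp price $(\frac12+o(1))\ln K$.

The comparison concerns cumulative or time-averaged error under constant learning rates, and the deep-network result concerns the tangent kernel. We do not treat feature learning or the cost of estimating $\Sigma$. Both are natural next questions.

## Appendix A: Proofs of Theorems 1–5

### A.1 Notations and Facts

Put $\Psi(p)=p/\kappa(p)$ on $(0,1)$, and $\Psi(0)=\Psi(1)=0$.

**Fact 1** (Monotonicity). By (2), if $\mathsf K\succeq a\mathsf K'$ with $a>0$, then $\Gamma(\mathsf K)\le\Gamma(\mathsf K')/a$.

**Fact 2** (Masked kernel). Let $\mathbf c_j=(m_{kj})_k$ and $H_j(x,x')=\langle\varphi_j(x),\varphi_j(x')\rangle$. Then

$$\mathsf K=\frac1s\sum_j\mathbf c_j\mathbf c_j^\top\otimes H_j.$$

If the masks are independent of the features, each entry of $\mathsf K-Q\otimes H$ has mean zero and variance at most $1/s$.

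**Fact 3** (Gaussian Poincaré inequality). An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$.

**Fact 4** (Hermite expansion [19]). The function $\hat\varsigma$ is a nonconstant power series with nonnegative coefficients. It satisfies $\hat\varsigma(1)=1$ and $\hat\varsigma'(1)<\infty$.

### A.2 Auxiliary Lemmas

**Lemma 1.** *The maximizer $p_*$ is unique. The function $\Psi$ is concave and symmetric about $1/2$, with $\Psi(1/2)=1/(2\pi)$ and $\mathcal I(q)^2\le\Psi(q)\le q/\kappa_*$.*

*Proof.* We have $\mathcal I'=t_q$ and $\mathcal I''=-1/\mathcal I$, so $(\mathcal I^2)''=2(t_q^2-1)$. The derivative of $\mathcal I^2/q$ has the sign of $D=q(\mathcal I^2)'-\mathcal I^2$. Here $D(0+)=0$, $D'=2q(t_q^2-1)$, and $D<0$ on $[1/2,1)$. Thus $D$ has a single zero $p_*$, and $0<t_{p_*}<1$.

It follows that $\mathcal I^2$ is concave on $[p_*,1-p_*]$. The line $q/\kappa_*$ lies above $\mathcal I^2$ and is tangent to it at $p_*$. By symmetry, the same holds for $(1-q)/\kappa_*$ at $1-p_*$. These three pieces form $\Psi$. ∎

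**Lemma 2.** *Let $\mu$ be the expected sum of the $s'$ largest of $d'$ independent standard normals, and let $q=s'/d'\in(0,1)$. Then*

$$\mu\ge d'\mathcal I(q)\left(1-\frac1{2\sqrt{d'q(1-q)}}\right).$$

*Proof.* Let $X$ count the variables above $t_q$. Select $\min(X,s')$ of them at random, and fill the remaining places at random from the others. The conditional means above and below $t_q$ are $\mathcal I(q)/q$ and $-\mathcal I(q)/(1-q)$. The expected selected sum, which is at most $\mu$, is therefore

$$d'\mathcal I(q)-\frac{\mathcal I(q)}{q(1-q)}\,\mathbb E(s'-X)_+.$$

Finally, $\mathbb E(s'-X)_+=\frac12\mathbb E|X-s'|\le\frac12\sqrt{d'q(1-q)}$. ∎

### A.3 Key Lemmas

**Lemma 3** (Hard clients). *For each $\delta\in(0,1)$ there are $n$, $K$ and unit vectors $u_1,\dots,u_K\in\mathbb R^n$ such that every overlap matrix, of any width and any density $p$, satisfies*

$$J(Q):=\frac1{K^2}\sum_{k,l}Q_{kl}\langle u_k,u_l\rangle\le\frac{\Psi(p)}{(1-\delta)np}. \tag{5}$$

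*Proof.* Fix $n>1/\delta$. Let $\nu$ be the expected norm of a standard Gaussian vector in $\mathbb R^n$. By Fact 3, $\nu^2\ge n-1$. Choose $\epsilon>0$ such that

$$(1-\delta)\frac n{n-1}(1+\pi\sqrt n\,\epsilon)^2\le1.$$

Take a finite list of antipodal pairs whose empirical distribution is within $\epsilon/\nu$ of the uniform distribution on the sphere, in 1-Wasserstein distance. We claim that every $B\subseteq[K]$, with $q=|B|/K$, satisfies

$$(1-\delta)\,n\,\Big\|\frac1K\sum_{k\in B}u_k\Big\|^2\le\Psi(q). \tag{6}$$

Since $\sum_ku_k=0$ and $\Psi$ is symmetric, we may assume $q\le1/2$. Concavity then gives $\Psi(q)\ge q/\pi$. If $q\le1/(\pi n)$, the left side of (6) is at most $nq^2\le q/\pi$, as required.

Otherwise, for every unit vector $a$,

$$\frac\nu K\sum_{k\in B}\langle u_k,a\rangle\le qt_q+\frac1K\sum_k(\nu\langle u_k,a\rangle-t_q)_+\le qt_q+\mathbb E(G-t_q)_++\epsilon=\mathcal I(q)+\epsilon.$$

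The second inequality first replaces the list by the sphere. It then applies Jensen's inequality to the Gaussian radius, which has mean $\nu$ and is independent of the direction. Since $\Psi(q)\ge1/(\pi^2n)$, we have $\mathcal I(q)+\epsilon\le(1+\pi\sqrt n\,\epsilon)\sqrt{\Psi(q)}$. This proves (6).

To finish, write $J(Q)=s^{-1}\sum_j\|K^{-1}\sum_km_{kj}u_k\|^2$ and apply (6) to each column. The column densities average to $p$, so concavity of $\Psi$ gives (5). ∎

The next lemma extends the usual energy identity for least-squares steps [17] to a full round.

**Lemma 4** (One round). *Let $\beta\le1$ and use any mask rule. Let $w^\circ$ be chosen before training, and let $R_t^\circ$ be its risk under the masks of round $t$. There is $\rho_t\ge0$ such that $|\sqrt{\mathbb ER_t}-\rho_t|\le\beta\rho_t$ and*

$$\mathbb E\|w_{t+1}-w^\circ\|^2\le\mathbb E\|w_t-w^\circ\|^2-\beta\Big[(2-\beta)\rho_t^2-2\rho_t\sqrt{\mathbb ER_t^\circ}\Big]+\frac{\beta\eta\sigma^2}S.$$

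*Proof.* First set this round's noise to zero. Consider one sampled client, with sampled feature vectors $z_1,\dots,z_N$. Let $v_\tau$, $\tilde v_\tau$ and $v^\circ_\tau$ be the residuals on sample $\tau$ of the current local iterate, of $w_t$ and of $w^\circ$, respectively.

Then $\tilde v=(\mathrm{Id}+\eta\Lambda)v$, where $\Lambda$ is the strictly lower triangular part of $(\langle z_\tau,z_{\tau'}\rangle)$. Since $\|\Lambda\|_F\le N$, we get $\|\tilde v-v\|\le\beta\|v\|$. Step $\tau$ changes the squared distance to $w^\circ$ by exactly

$$-\eta(2-\eta)v_\tau^2+2\eta v_\tau v_\tau^\circ.$$

Sum over the steps and average over the sampled clients, using convexity of the squared norm. Let $\rho_t^2$ be the expected average of the $SN$ values $v_\tau^2$. Because the samples are fresh, the corresponding averages for $\tilde v$ and $v^\circ$ are $\mathbb ER_t$ and $\mathbb ER_t^\circ$. Cauchy–Schwarz and $\eta\le\beta$ give both claims in the absence of noise.

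Restoring the noise adds to $w_{t+1}$ the vector

$$\zeta_t=\frac\eta S\sum_{k\text{ sampled}}\sum_{\tau=1}^N\xi_{k,\tau}\Big[\prod_{\tau'>\tau}(\mathrm{Id}-\eta z_{k,\tau'}z_{k,\tau'}^\top)\Big]z_{k,\tau}, \tag{7}$$

with later factors on the left. Given the past and this round's inputs, its terms are centered and uncorrelated. Each matrix factor is a contraction, so the noise contributes at most $\eta^2N\sigma^2/S$. ∎

**Lemma 5** (Speed limit for mask search). *Let $\sigma=0$ and $\beta<1$. Suppose that all admissible masks and all $w$ satisfy*

$$\big\langle\langle w,z\rangle,f\big\rangle_P\le\|f\|_P^2\,\|w\|/\sqrt{\Gamma_0}. \tag{8}$$

*Then all static masks have cost at least $\Gamma_0$, and every mask rule satisfies $2\beta\sum_t\mathbb ER_t\ge c_\beta\Gamma_0$.*

*Proof.* For the first claim, apply (8) to an exact fit.

For the second, rescale so that $\|f\|_P=1$, and put $y_t=\mathbb E\|w_t\|^2/\Gamma_0$. Cauchy–Schwarz and (8) give

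$$\sqrt{\mathbb ER_t}\ge\mathbb E\big\langle f-\langle w_t,z\rangle,f\big\rangle_P\ge1-\sqrt{y_t}. \tag{9}$$

Apply Lemma 4 with $w^\circ=0$, for which $R_t^\circ=1$ under all masks. When $y_t<1$, we have $\rho_t\ge(1-\sqrt{y_t})/(1+\beta)$. Hence

$$\Gamma_0(y_{t+1}-y_t)\le\beta\rho_t^2\Big(\frac2{\rho_t}-2+\beta\Big)\le\beta\rho_t^2\,\frac{2\sqrt{y_t}+3\beta}{1-\sqrt{y_t}}.$$

Define the concave, nondecreasing potential

$$F(y)=\int_0^y\frac{(1-\sqrt v)_+}{2\sqrt v+3\beta}\,dv.$$

Its derivative vanishes on $[1,\infty)$. So for every $t$,

$$F(y_{t+1})-F(y_t)\le F'(y_t)(y_{t+1}-y_t)\le\beta\rho_t^2/\Gamma_0.$$

We may assume $\sum_t\mathbb ER_t<\infty$. Then (9) gives $\liminf y_t\ge1$, so $F(y_t)\to F(1)$. Telescoping from $y_0=0$ yields $\beta\sum_t\rho_t^2\ge\Gamma_0F(1)$. The bound $\mathbb ER_t\ge(1-\beta)^2\rho_t^2$ completes the proof. ∎

### A.4 Formal Proofs

#### Proof of Theorem 1

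Work in the span of the $z_k(x)$ with $(k,x)\in\Omega$. On this space, $A=\mathbb Ezz^\top$ has least eigenvalue $\lambda>0$. Let $w^\star$ be the minimum-norm fit, and put $\Delta_t=w_t-w^\star$. Then $R_t=\Delta_t^\top A\Delta_t$ and $\|\Delta_0\|^2=\Gamma$.

We have $\Delta_{t+1}=B_t\Delta_t+\zeta_t$, where $B_t$ averages the clients' products $\prod_\tau(\mathrm{Id}-\eta z_\tau z_\tau^\top)$. The matrix $B_t$ is independent of $\Delta_t$, and $\mathbb EB_t^\top B_t=\mathrm{Id}-2\eta NA+O(\eta^2)$. Using $A\succeq\lambda\,\mathrm{Id}$ and (7), we obtain, uniformly in $t$,

$$\mathbb E\|\Delta_{t+1}\|^2=\mathbb E\|\Delta_t\|^2-2\eta N(1+O(\eta))\,\mathbb ER_t+(1+O(\eta))\frac{\eta^2N\sigma^2}S. \tag{10}$$

For small $\eta$, this implies $\mathbb E\|\Delta_T\|^2\le e^{-\lambda\eta NT}\Gamma+O(\eta\sigma^2)$. Summing (10) with $\sigma=0$ proves (a).

For (b), first suppose that $\eta\to0$ and $\eta T\to\infty$. Summing (10) gives

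$$\bar R_T=(1+o(1))\left(\frac\Gamma{2\eta NT}+\frac{\eta\sigma^2}{2S}\right).$$

The bracket has minimum $\sigma\sqrt{\Gamma/(NST)}$, attained within this regime.

Along a subsequence, any other choice of learning rates falls into one of two cases.

- If $\eta$ is bounded below, the terms with $\tau=N$ in (7) give $\mathbb ER_t\ge\lambda\eta^2\sigma^2/S$ for $t\ge1$.
- If $\eta T$ is bounded, then $\|\mathbb E\Delta_t\|=\|(\mathbb EB_0)^t\Delta_0\|\ge(1-O(\eta))^T\sqrt\Gamma$ for $t\le T$.

In both cases $\bar R_T$ stays bounded away from zero. ∎

#### Proof of Theorem 2

**Part (a).** Let $d'/d\to\theta$ and $s'/d'\to q$. In the three ranges of (3), the pair $(\theta,q)$ equals $(p/p_*,p_*)$, $(1,p)$ and $((1-p)/p_*,1-p_*)$, respectively. In each case $\theta\mathcal I(q)^2=\Psi(p)$.

Let $\mathbf c(h)=(\mathbf 1\{\langle h,u_k\rangle>t_q\})_k$. Since $\mathbb E[\mathbf c_k(h)h]=\mathcal I(q)u_k$, Bessel's inequality gives, for every $a\in\mathbb R^K$,

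$$\mathbb E\big(a^\top\mathbf c(h)\big)^2\ge\big\|\mathbb E[(a^\top\mathbf c(h))h]\big\|^2=\mathcal I(q)^2\,a^\top\Sigma a. \tag{11}$$

For each client, selecting the top $s'$ scores differs from thresholding at $t_q$ in $o_P(d)$ positions. So the empirical distribution of the first $d'$ mask columns converges to the law of $\mathbf c(h)$.

There are finitely many column types. For each type of positive probability, the average of the associated $H_j$ converges to $H\succ0$. Discarding all other columns in Fact 2 and applying (11), we obtain

$$\mathsf K\succeq(1-o_P(1))\frac\theta p\,\mathbb E[\mathbf c\mathbf c^\top]\otimes H\succeq\frac{1-o_P(1)}{\kappa(p)}\,\Sigma\otimes H.$$

Fact 1 proves (a).

**Part (b): the comparator.** Take $\mu$ from Lemma 2 and set $\kappa_{s,d}=sd'/\mu^2$. With $q=s'/d'$, Algorithm 1 ensures

$$\frac{s}{d'\mathcal I(q)^2}=\kappa(s/d)\big(1+O(1/d')\big).$$

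Also $d'\ge\min(s,d-s)$, and $q$ is bounded away from $0$ and $1$. Lemma 2 now gives the stated bound on $\kappa_{s,d}$.

Choose $\alpha$ with $(\Sigma\otimes H)\alpha=f$ on $\Omega$, and define the i.i.d. matrices

$$A_j=\sum_{(l,x')\in\Omega}\alpha_{l,x'}\,u_l\,\varphi_j(x')^\top.$$

They satisfy $\mathbb E\|A_j\|_F^2=\Gamma_\Sigma$ and $\mathbb E\,u_k^\top A_j\varphi_j(x)=f_k(x)$ on $\Omega$. Put $w_j^\circ=\sqrt s\,A_j^\top h_j/\mu$ for $j\le d'$, and $w_j^\circ=0$ otherwise. Then $\mathbb E\|w^\circ\|^2=\kappa_{s,d}\Gamma_\Sigma$.

**Bounding its risk.** Fix $(k,x)\in\Omega$. Write $\psi_j=A_j\varphi_j(x)$, $g_j=\langle h_j,u_k\rangle$ and $a_j=\langle\psi_j,u_k\rangle$. Let $\perp$ denote projection orthogonal to $u_k$. Then

$$\mu\,\langle w^\circ,z_k(x)\rangle=\sum_{j\le d'}m_{kj}g_ja_j+\sum_{j\le d'}m_{kj}\langle h_j^\perp,\psi_j^\perp\rangle.$$

The mask $m_k$ depends only on $g$. Hence the second sum is centered given $(g,\psi)$, and its second moment is $s'\,\mathbb E\|\psi_1^\perp\|^2$. The first sum has mean $\mu f_k(x)$ and variance

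$$\mathbb E\Big[\sum_jm_{kj}g_j^2\Big]\operatorname{Var}(a_1)+f_k(x)^2\operatorname{Var}\Big(\sum_jm_{kj}g_j\Big)\le d'\operatorname{Var}(a_1)+s'f_k(x)^2.$$

Here we used Fact 3, since the sum of the top $s'$ coordinates is $\sqrt{s'}$-Lipschitz. The total variance is at most $d'\,\mathbb E\|\psi_1\|^2\le d'\Gamma_\Sigma$. Therefore

$$r^2:=\mathbb ER(w^\circ)\le d'\Gamma_\Sigma/\mu^2=\kappa_{s,d}\Gamma_\Sigma/s.$$

**Combining the bounds.** Put

$$\bar\rho^2=\frac1T\sum_{t<T}\rho_t^2,\qquad E_0=\frac{\kappa_{s,d}\Gamma_\Sigma}{2\beta T}+\frac{\eta\sigma^2}{2S}.$$

Summing Lemma 4 gives $(1-\beta/2)\bar\rho^2\le r\bar\rho+E_0$. Thus

$$\sqrt{\bar R_T}\le(1+\beta)\bar\rho\le\frac{1+\beta}{1-\beta/2}\big(r+\sqrt{E_0}\big)\le(1+3\beta)\big(r+\sqrt{E_0}\big).\qquad∎$$

#### Proof of Theorem 3

Take the vectors of Lemma 3, their Gram matrix $\Sigma$, and the targets $f_k=H^{1/2}u_k$. The dense scheme fits these targets with $w=\sum_ie_i\otimes e_i$, so $\Gamma_\Sigma\le n$. Put $\Gamma_0=(1-\delta)n\kappa(s/d)$. Then (5) reads $J(Q)\le1/\Gamma_0$.

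For (a), substitute $\alpha_k=\Gamma_0H^{-1/2}u_k/K$ in (2). Fact 2 gives

$$\Gamma(\mathsf K)\ge2\Gamma_0-\Gamma_0^2J(Q)-o_P(1)\ge\Gamma_0-o_P(1).$$

For (b), we have $H=\mathrm{Id}$ and $\|f\|_P^2=1/n$. For all masks and weights,

$$\big\langle\langle w,z\rangle,f\big\rangle_P=\frac1{n\sqrt s}\sum_j\Big\langle w_j,\frac1K\sum_km_{kj}u_k\Big\rangle\le\frac{\|w\|\sqrt{J(Q)}}n.$$

So (8) holds, and Lemma 5 applies. ∎

#### Proof of Theorem 4

If only the last hidden layer is masked, (4) gives $\mathsf K=Q^L\otimes H$. By (11), the limiting overlap of GSM satisfies $Q^L\succeq\Sigma/\kappa_*$. Fact 1 gives the upper bound.

For the converse, take the vectors of Lemma 3 and their Gram matrix $\Sigma$. Let $\mathcal Q$ be the closed convex hull of all overlap matrices, including $\mathbf 1\mathbf 1^\top$. The masks $m_k\otimes m_k'$ have overlaps $Q_{kl}Q'_{kl}$, so $\mathcal Q$ is closed under entrywise products. By Lemmas 1 and 3,

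$$J(Q)\le\frac1{(1-\delta)n\kappa_*}\qquad\text{for all }Q\in\mathcal Q.$$

Use uniform inputs on $e_1,\dots,e_{n+1}$. Embed the $u_k$ isometrically in $\mathbf 1^\perp\subset\mathbb R^{n+1}$, and set $f_k=u_k$.

By Fact 4 and (4), $\mathsf K$ is a countable convex combination of monomials in $Q^1_{kl},\dots,Q^L_{kl}$ and $\langle x,x'\rangle$. Its coefficients do not depend on the masks. Let $\omega>0$ be the total weight of the monomials that contain $\langle x,x'\rangle$. Since the inputs are orthonormal, there are $Q',Q''\in\mathcal Q$ with

$$\mathsf K=\omega\,Q'\otimes\mathrm{Id}+(1-\omega)\,Q''\otimes\mathbf 1\mathbf 1^\top,\qquad H=\omega\,\mathrm{Id}+(1-\omega)\mathbf 1\mathbf 1^\top.$$

The dense scheme fits the targets with $\omega^{-1/2}$ times the projection onto $\mathbf 1^\perp$. Hence $\Gamma_\Sigma\le n/\omega$.

Now take $\alpha_k=au_k/K$ in (2), with $a=(1-\delta)n\kappa_*/\omega$. The term with $Q''$ vanishes, so

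$$\Gamma(\mathsf K)\ge2a-a^2\omega J(Q')\ge a\ge(1-\delta)\kappa_*\Gamma_\Sigma.\qquad∎$$

#### Proof of Theorem 5

**Upper bound.** Suppose that real gates $g$ and weights $w$ fit the targets. Discard unused units, and let $\gamma_j=\max_k|g_{kj}|>0$. Then $\sum_j\gamma_j^2\le K$. Fix $\epsilon>0$ and a large number $M$.

Split $[0,\gamma_j]$ into intervals at the points $|g_{kj}|$. For each interval $C$ and each sign $\pm$, create

$$n_C=\Big\lceil M\int_C2(t+\epsilon\gamma_j)\,dt\Big\rceil$$

copies of unit $j$. Activate them for the clients with $\pm g_{kj}\ge\max C$. The number of copies active for client $k$ is at most

$$M\sum_j\big(g_{kj}^2+2\epsilon\gamma_j|g_{kj}|\big)+O(1)\le M(1+2\epsilon\sqrt K)+O(1),$$

where $O(1)$ is independent of $M$. Let $s$ be the largest such count. Add private units of weight zero until every mask has size $s$.

Give each copy the weight $\pm\sqrt s\,|C|\,w_j/n_C$. The copies of unit $j$ then contribute exactly $g_{kj}\langle w_j,\varphi_j\rangle$ to client $k$, so the fit is preserved. By Cauchy–Schwarz on each interval, the new squared norm is

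$$2s\sum_j\|w_j\|^2\sum_C\frac{|C|^2}{n_C}\le\frac sM\sum_j\|w_j\|^2\int_0^{\gamma_j}\frac{dt}{t+\epsilon\gamma_j}=\frac sM\ln(1+1/\epsilon)\,\|w\|^2.$$

Let $M\to\infty$, choose $\epsilon=1/(\sqrt K\ln K)$, and take the infimum over real fits.

**Lower bound.** Let $v\in\mathbb R^K$ have the entries $\pm(\sqrt i-\sqrt{i-1})$ for $1\le i\le\lfloor K/2\rfloor$, together with a zero if $K$ is odd. Telescoping gives $|\sum_{k\in B}v_k|\le\sqrt{|B|}$ for every set $B$. Also

$$\|v\|^2\ge2+\frac12\sum_{i=2}^{\lfloor K/2\rfloor}\frac1i\ge\frac12\ln K.$$

Let the inputs be uniform on a Boolean cube with at least $K$ points, and let each feature be a uniformly random Walsh character. Fix distinct characters $\chi_1,\dots,\chi_K$. With indices taken modulo $K$, set $f_k=\sum_iv_{k+i}\chi_i$. Then $\|f\|_P^2=\|v\|^2$.

The gates $g_{ki}=v_{k+i}/\|v\|$ and weights $w_i=\|v\|$ fit these targets. Hence $\Gamma_{\rm real}\le K\|v\|^2$.

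Now take any features from this dictionary and any masks. Let $B_j$ be the set of clients that use unit $j$. Orthonormality of the characters and $\sum_j|B_j|=Ks$ give

$$\big\langle\langle w,z\rangle,f\big\rangle_P\le\frac1{K\sqrt s}\sum_j|w_j|\sqrt{|B_j|}\le\frac{\|w\|}{\sqrt K}.$$

This is (8) with $\Gamma_0=K\|v\|^4\ge\frac12(\ln K)\Gamma_{\rm real}$. Lemma 5 gives both lower bounds. ∎
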